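\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\herdisc}{herdisc}

\begin{document}

\title[]{An Approximate \v{S}id\'ak Inequality on the Discrete Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a real $m \times n$ matrix with rows $a_i$, let $X$ be uniform on $\{-1,1\}^n$, and let $g$ be a standard Gaussian. We prove that, for all $\eps>0$ and all $t_i>0$,
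\[
\P\big(|\ip{a_i,X}| \le (1+\eps)t_i + C_\eps \herdisc(A) \text{ for all } i\big) \ge \prod_{i=1}^m \P\big(\|a_i\|_2\,|g| \le t_i\big),
\]
where $\herdisc$ is the hereditary discrepancy and $C_\eps$ depends only on $\eps$. Combined with the recent solution of the Koml\'os conjecture, our method shows that every rotation of $\{-1,1\}^n$ has at least $2^n\,\P(|g|\le t)^n$ vertices in $[-t-C,t+C]^n$. This is optimal up to the absolute constant $C$ and a factor of $2$. We also show that, when $t/\herdisc(A)\to\infty$, the Gaussian approximation of $\P(\|AX\|_\infty \le t)$ is correct up to a factor $e^{o(m)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A \in \R^{m\times n}$ have rows $a_1,\dots,a_m$ and let $X$ be uniformly distributed on $\{-1,1\}^n$. Steinerberger's bad science matrix problem \cite{steinerberger} asks how large $\beta(A)=\E\|AX\|_\infty$ can be when the rows have length $1$. Albors et al.\ \cite{albors} study its extremizers and describe it as a kind of dual of the Koml\'os problem, which concerns the smallest value of $\|AX\|_\infty$ when the columns are normalized. This paper is about the range between the minimum and the mean: how many sign vectors satisfy $|\ip{a_i,x}|\le t_i$ for all $i$?

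For a standard Gaussian vector $G\in\R^n$ there is a classical lower bound. Write $p(s)=\P(|g|\le s)$ for a standard Gaussian variable $g$, with $p(\infty)=1$. \v{S}id\'ak's inequality \cite{khatri,sidak} states that
\begin{equation}\label{eq:sidak}
\P\big(|\ip{a_i,G}|\le t_i \text{ for all } i\big)\ \ge\ \prod_{i=1}^m p\big(t_i/\|a_i\|_2\big).
\end{equation}
For $X$ in place of $G$, the left-hand side can be zero. We show that the inequality is restored by enlarging the thresholds by a factor $1+\eps$ and by a multiple of the \emph{hereditary discrepancy}
\[
\herdisc(A)=\max_{J\subseteq[n]}\ \min_{x\in\{-1,1\}^J}\ \max_{i}\Big|\sum_{j\in J}a_{ij}x_j\Big|,
\]
where $[n]=\{1,\dots,n\}$. Here are three reasons to want such an inequality.

\subsection{Passing Every Test.}
A bad scientist applies the tests $a_1,\dots,a_m$ to $n$ fair coins and reports a discovery if one of them exceeds its threshold. For Gaussian data, \eqref{eq:sidak} says that independent tests give him the smallest chance of finding nothing. With coins he can do much better. The tree matrices of \cite{albors}, of order $n=2^k$, have unit rows and satisfy $\|Ax\|_\infty=\sqrt{k+1}$ for \emph{every} sign vector $x$. We would like to know which property of a matrix makes such an advantage possible.

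\subsection{Rotated Cubes.}
If $Q$ is orthogonal, then the coordinates of every vertex of $Q\{-1,1\}^n$ have mean square $1$. The bad science problem shows that a typical vertex can still have a coordinate of size about $\sqrt{2\log n}$. How many vertices must remain in $[-t,t]^n$? Treating the coordinates as independent Gaussians suggests the answer $2^np(t)^n$.

\subsection{Counting in the Koml\'os Problem.}
Guo, Fang and Lu \cite{gfl} recently proved the Koml\'os conjecture: if the columns of $A$ have length at most $1$, then some sign vector satisfies $\|Ax\|_\infty<3\sqrt{2\pi}$. An elementary proof with a larger constant is in \cite{kl}. It is now natural to count the solutions. Random matrices supply a benchmark, familiar from the symmetric binary perceptron \cite{apz}. If the $a_{ij}$ are independent $N(0,\sigma_i^2/n)$ variables, then the expected fraction of sign vectors with $|\ip{a_i,x}|\le t_i$ for all $i$ is exactly $\prod_i p(t_i/\sigma_i)$. The question is whether a cleverly chosen matrix can have far fewer.

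\subsection{Known Results.}
For square matrices with unit rows, the largest value of $\beta(A)$ is $(1+o(1))\sqrt{2\log n}$ \cite{steinerberger}. Structural results and explicit constructions are in \cite{albors,sinha}. The probabilities that interest us are typically exponentially small, so they are not seen by the union bound or by high-dimensional central limit theorems with an additive error \cite{cck}. Local limit theorems such as \cite{klp} give precise counts under strong symmetry and arithmetic assumptions. Inequality \eqref{eq:sidak} has long been used to find partial colorings \cite{gluskin,giannopoulos}, with a constant factor lost in the thresholds.

The closest result we know is due to Akbas and Sra \cite[Corollary 4.1]{akbas}. As a consequence of a matrix small-ball inequality, they show that if the columns of $A$ have length at most $1$ and $t$ exceeds an absolute constant, then
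\begin{equation}\label{eq:as}
\P(\|AX\|_\infty\le t)\ \ge\ \exp\big(-C\|A\|_F^2/t^2\big).
\end{equation}
For an orthogonal matrix the exponent is of order $n/t^2$, whereas the Gaussian prediction is of order $ne^{-t^2/2}/t$.

\section{Main Results}

Throughout, $C$ denotes an absolute constant and $C_\eps$ a constant depending only on $\eps$. Their values may change from line to line.

\subsection{Product Theorem and Consequences.}
Our main result holds for every real matrix, and its constant does not depend on the dimensions.

\begin{theorem}[Product Theorem]\label{thm:product}
For every $\eps>0$ there is a constant $C_\eps$ such that, for every $A\in\R^{m\times n}$ and all $t_1,\dots,t_m>0$,
\[
\P\big(|\ip{a_i,X}|\le(1+\eps)t_i+C_\eps\herdisc(A)\text{ for all }i\big)\ \ge\ \prod_{i=1}^m p\big(t_i/\|a_i\|_2\big).
\]
\end{theorem}

The additive term is the right one in the following sense. Suppose the inequality holds with an additive term $H$ for all column submatrices of $A$. Its right-hand side is positive, so letting $t_i\to0$ gives $\herdisc(A)\le H$. Thus, up to the factor $C_\eps$, hereditary discrepancy is the smallest additive error with which the inequality holds hereditarily.

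Moreover, $1+\eps$ cannot be replaced by any $\alpha<1$. Take rows with disjoint supports, each consisting of $k$ ones, and let $t_i=\tau_i\sqrt k$. Then $\herdisc(A)=1$, and the left-hand side would tend to $\prod_i p(\alpha\tau_i)$ as $k\to\infty$.

The proof of Theorem \ref{thm:product} does not use the Koml\'os theorem. Applying that theorem \cite[Theorem 1.1]{gfl} to every set of columns gives
\begin{equation}\label{eq:komlos}
\herdisc(A)\le 8\max_j\|Ae_j\|_2 ,
\end{equation}
so we immediately obtain the following count.

\begin{corollary}[Counting Koml\'os Signings]\label{cor:komlos}
If the columns of $A$ have length at most $1$, then for all $\eps>0$ and all $t_i>0$ at least $2^n\prod_i p(t_i/\|a_i\|_2)$ sign vectors satisfy $|\ip{a_i,x}|\le(1+\eps)t_i+C_\eps$ for all $i$.
\end{corollary}

After this adjustment of the thresholds, every Koml\'os matrix meets the random benchmark. Since $-\log p(s)\le C/s^2$, the corollary contains \eqref{eq:as}. It improves the exponent at both ends. A row of length $\sigma$ contributes order $\sigma^2/t^2$ to \eqref{eq:as}. Here it contributes about $\log(\sigma/t)$ when $\sigma\gg t$, and a Gaussian tail probability when $\sigma\ll t$.

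\subsection{Normalized Rows.}
In the normalization of the bad science problem, the error can be made purely additive.

\begin{theorem}[Domination Theorem]\label{thm:dom}
For every $\eps>0$ there is a constant $C_\eps$ such that, if the rows of $A\in\R^{m\times n}$ have length at most $1$, then
\[
\P\big(\|AX\|_\infty\le t+\eps+C_\eps\herdisc(A)\big)\ \ge\ p(t)^m\qquad\text{for all }t>0.
\]
\end{theorem}

In other words, $\|AX\|_\infty$ is stochastically dominated by the largest absolute value of $m$ independent standard Gaussians, shifted by $\eps+C_\eps\herdisc(A)$. This bounds the advantage that coins give the bad scientist at every level of probability. It also answers the question about rotations.

\begin{corollary}[Rotated Cubes]\label{cor:rot}
There is an absolute constant $C$ such that, for all $n\ge1$ and $t>C$,
\[
p(t-C)^n\ \le\ \min_{Q\in O(n)}\P\big(\|QX\|_\infty\le t\big)\ \le\ 2\,p(t)^n .
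\]
\end{corollary}

The worst-case exponential rate is therefore $e^{-t^2/2+O(t)}$ per coordinate.

\subsection{Two-Sided Comparison.}
If one allows a small exponential factor, then signs and Gaussians can be compared in both directions and on all symmetric convex sets.

\begin{theorem}[Comparison Theorem]\label{thm:comp}
Let $A\in\R^{m\times n}$, let $K\subseteq\R^m$ be closed and convex with $K=-K$, and let $R\ge32$. Put $K^+=K+R\herdisc(A)\,[-1,1]^m$. Then
\begin{align*}
\P(AX\in K^+)&\ge e^{-Cm/\sqrt R}\ \P(AG\in K),\\
\P(AG\in K^+)&\ge e^{-Cm/\sqrt R}\ \P(AX\in K).
\end{align*}
\end{theorem}

The loss does not depend on the number of columns or on how small the probabilities are. For boxes, we can use the same threshold on both sides.

\begin{corollary}\label{cor:count}
If $A\in\R^{m\times n}$ is nonzero and $t\ge200\herdisc(A)$, then
\[
\Big|\log\frac{\P(\|AX\|_\infty\le t)}{\P(\|AG\|_\infty\le t)}\Big|\ \le\ Cm\Big(\frac{\herdisc(A)}{t}\Big)^{1/3}.
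\]
\end{corollary}

We have not optimized the exponents or the constants. Our $C_\eps$ tends to infinity as $\eps\to0$, and we do not know whether this is necessary.

\begin{question}
Does Theorem \ref{thm:product} hold with $\eps=0$ and an absolute constant?
\end{question}

\subsection{The Transfer Principle.}
All of our lower bounds on the cube come from one proposition. For $I\subseteq[m]$, let $A_I$ consist of the rows indexed by $I$. If $I$ is empty, conditions on $A_I$ are regarded as true.

\begin{prop}[Transfer Principle]\label{prop}
There is an absolute constant $C_0$ with the following property. Let $\herdisc(A)\le1$, $0<\eta\le1/16$, $R\ge32$ and $I\subseteq[m]$. Let $K\subseteq\R^I$ be closed, convex and symmetric. For $i\notin I$, let $t_i\ge\|a_i\|_2>0$, and put
\[
\Lambda=\sum_{i\notin I}\exp\Big(-\frac{t_i^2}{2(1+\eta)\|a_i\|_2^2}\Big).
\]
Let $\mathcal G$ be the set of sign vectors $x$ such that
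\[
A_Ix\in K+[-R,R]^I\quad\text{and}\quad|\ip{a_i,x}|\le t_i+4\sqrt\eta\,\|a_i\|_2+4\ \text{ for all }i\notin I .
\]
Then
\[
\P(X\in\mathcal G)\ \ge\ \P(A_IG\in K)\,\exp\Big(-\frac{C_0}{\eta^3}\Big(\frac{|I|}{\sqrt R}+\Lambda\Big)\Big).
\]
\end{prop}

The proof starts from a Gaussian point conditioned on the constraints and rounds it one coordinate at a time. After each coin toss, the biases of the remaining coins are adjusted so that the rows in $I$ hardly move. This costs a large amount of entropy, but up to a small error the cost is half a log-determinant. Averaging over the starting point returns exactly that amount. A few coordinates have to be set aside, and hereditary discrepancy lets us round them at the end.

Several ingredients are borrowed. The update direction is that of the Gram--Schmidt walk \cite{bdgl}, in the regularized form of Harshaw, S\"avje, Spielman and Zhang \cite{hssz}, who obtained the sharp subgaussian constant for that walk. Restraining a row once it approaches its threshold is an idea from the walks of Bansal \cite{bansal} and of Lovett and Meka \cite{lm}. The determinant bound of \cite{lsv} was combined with the Cauchy--Binet formula by Matou\v{s}ek \cite{matousek}.

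\section{Proofs}

\subsection{Tools}
Put $\psi(s)=-\log p(s)$. The usual Gaussian tail estimates give
\begin{equation}\label{eq:psi}
\psi(s)\le3e^{-s^2/2}\quad(s\ge1/2),\qquad\psi(s)\ge\frac{e^{-s^2/2}}{3s}\quad(s\ge1).
\end{equation}
The first two lemmas are known.

\begin{lemma}[Khatri \cite{khatri}, \v{S}id\'ak \cite{sidak}; Anderson \cite{anderson}]\label{lem:gauss}
Let $Y$ be a centered, possibly degenerate, Gaussian vector and let $K$ be closed, convex and symmetric.
\begin{enumerate}[label=(\roman*)]
\item $\P(Y\in K,\ |\ip{v,Y}|\le s)\ge\P(Y\in K)\,\P(|\ip{v,Y}|\le s)$ for all $v$ and $s\ge 0$.
\item If $Y'$ is centered Gaussian and $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\P(Y\in K)\ge\P(Y'\in K)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lov\'asz, Spencer and Vesztergombi \cite{lsv}]\label{lem:lsv}
Let $\herdisc(A)\le1$.
\begin{enumerate}[label=(\roman*)]
\item For every $z\in[-1,1]^n$ there is a sign vector $x$ with $\|A(x-z)\|_\infty\le2$ and with $x_j=z_j$ whenever $|z_j|=1$.
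\item Every $r\times r$ minor of $A$ has absolute value at most $2^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We recall the argument to fix the constants. For (i), by approximation we may assume that $z$ is dyadic. For $k$ decreasing to $1$, add $\pm2^{-k}$ to the coordinates that are odd multiples of $2^{-k}$, using signs of discrepancy at most $1$. Then replace the zeros by $\pm1$ in the same way. The total error is at most $2$.

For (ii), let $B$ be an invertible $r\times r$ submatrix. By (i), the translates of $\{u:\|Bu\|_\infty\le2\}$ by the points with odd integer coordinates cover $\R^r$. Comparing volumes gives $4^r/|\det B|\ge2^r$.
\end{proof}

Let $M$ be a positive semidefinite $n\times n$ matrix and let $U\subseteq[n]$. We write $(\Id+M)_U$ for the principal submatrix on $U$, and $S=S(U,M)$ for its inverse, extended by zeros to an $n\times n$ matrix. The \emph{price} and the \emph{direction} of a coordinate $j\in U$ are
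\[
q=\frac1{S_{jj}}-1\qquad\text{and}\qquad d=\frac{Se_j}{S_{jj}} .
\]

\begin{lemma}\label{lem:linalg}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item We have $S\preceq\Id$, and $S$ decreases when $U$ shrinks or $M$ grows. Hence prices are nonnegative and increase under these operations. If $M\succeq w\,aa^\top$ with $w>0$, then $a^\top Sa\le1/w$.
\item The vector $d$ is supported on $U$, $d_j=1$, and $\|d-e_j\|_2^2+d^\top Md=q$.
\item We have $S(U\setminus\{j\},M)=S-dd^\top/(1+q)$ and
\[
\det(\Id+M)_U=(1+q)\det(\Id+M)_{U\setminus\{j\}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows because $v^\top Sv$ is the maximum of $2\ip{v,u}-u^\top(\Id+M)u$ over all $u$ supported on $U$. For (ii), note that $d^\top(\Id+M)d=1/S_{jj}$ and $\|d\|_2^2=1+\|d-e_j\|_2^2$. Part (iii) consists of the Schur complement formula and Cramer's rule.
\end{proof}

The sum of the prices can be arbitrarily large. The next lemma shows that the second-order terms are nevertheless small.

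\begin{lemma}[Price Lemma]\label{lem:price}
Let $B\in\R^{k\times n}$ satisfy $\herdisc(B)\le1$, and let $M=wB^\top B$ with $w>0$. Starting from $U=[n]$, remove the coordinates in any order. Let $q_j$ be the price of $j$ when it is removed, and let $\lambda_j=\log(1+q_j)$. Then
\[
\sum_j\lambda_j=\log\det(\Id+M)\qquad\text{and}\qquad\sum_j\min(\lambda_j,\lambda_j^2)\le8k\sqrt w .
\]
\end{lemma}

\begin{proof}
The identity follows from Lemma \ref{lem:linalg}(iii). Fix $u>0$ and let $J=\{j:\lambda_j>u\}$. Replacing $U$ by $U\cap J$ can only increase the price of a coordinate $j\in J$, so $\sum_{j\in J}\lambda_j\le\log\det(\Id+M)_J$. Expand this determinant in principal minors of $M$, and apply the Cauchy--Binet formula and Lemma \ref{lem:lsv}(ii). This gives
\[
\det(\Id+M)_J\le\sum_{r\ge0}\binom kr\binom{|J|}r(4w)^r\le\Big(1+\frac{4w}u\Big)^k(1+u)^{|J|}.
\]
Using $\log(1+u)\le u$ and $\log(1+y)\le\sqrt y$, we obtain
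\[
\sum_j(\lambda_j-u)_+\le k\log(1+4w/u)\le2k\sqrt{w/u}.
\]
Now integrate over $0<u<1$ and use $\int_0^1(\lambda-u)_+\,du\ge\frac12\min(\lambda,\lambda^2)$.
\end{proof}

We first deduce the theorems from Proposition \ref{prop}, which is proved in Section \ref{sec:prop}.

\subsection{Proof of the Product Theorem}
\begin{proof}[Proof of Theorem \ref{thm:product}]
We may assume that $\eps\le1$, that $A$ has no zero rows and, by scaling, that $\herdisc(A)=1$. Let $\tau_i=t_i/\|a_i\|_2$ and $\eta=\eps^2/100$. By \eqref{eq:psi}, there is $T=T(\eps)\ge1$ such that
\[
C_0\eta^{-3}e^{-(1+\eps/2)\tau^2/2}\le\psi(\tau)\qquad\text{for all }\tau\ge T.
\]
The function $\psi(\tau)-\psi((1+\eps)\tau)$ is continuous and positive, and it tends to $\log(1+\eps)$ as $\tau\to0$. Its infimum $\delta$ over $(0,T]$ is therefore positive. Choose $R=R(\eps)\ge32$ such that $C_0\eta^{-3}/\sqrt R\le\delta$.

Apply Proposition \ref{prop} with
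\[
I=\{i:\tau_i\le T\},\qquad K=\prod_{i\in I}\big[-(1+\eps)t_i,(1+\eps)t_i\big],
\]
and with the thresholds $(1+\eps/2)t_i$ for $i\notin I$. For such $i$ we have $4\sqrt\eta\,\|a_i\|_2\le\eps t_i/2$. Thus every $x\in\mathcal G$ satisfies $|\ip{a_i,x}|\le(1+\eps)t_i+R$ for all $i\in[m]$. Since $(1+\eps/2)^2/(1+\eta)\ge1+\eps/2$, the proposition and \eqref{eq:sidak} give
\[
-\log\P(X\in\mathcal G)\le\sum_{i\in I}\big(\psi((1+\eps)\tau_i)+\delta\big)+\sum_{i\notin I}\psi(\tau_i)\le\sum_{i=1}^m\psi(\tau_i).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dom} and Corollary \ref{cor:rot}}
\begin{proof}[Proof of Theorem \ref{thm:dom}]
Assume that $\eps\le1$ and that there are no zero rows, and write $H=\herdisc(A)$. For $t\ge1$, put $\eta=\eps^2/(64t)$. Then $4\sqrt\eta\le\eps/2$ and
\[
\frac{(t+\eps/2)^2}{1+\eta}\ge(t^2+\eps t)(1-\eta)\ge t^2+\frac{\eps t}2 .
\]
Apply Proposition \ref{prop} to $A/H$, with $I=\emptyset$ and all thresholds equal to $(t+\eps/2)/H$. We get
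\[
-\log\P\big(\|AX\|_\infty\le t+\eps+4H\big)\le C_0\Big(\frac{64t}{\eps^2}\Big)^3m\,e^{-t^2/2-\eps t/4}.
\]
By \eqref{eq:psi}, there is $T=T(\eps)\ge1$ such that the right-hand side is at most $m\psi(t)$ for all $t\ge T$. For $t<T$, use Theorem \ref{thm:product} with all $t_i=t$ and with $\eps/T$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rot}]
The lower bound follows from Theorem \ref{thm:dom} with $\eps=1$ and \eqref{eq:komlos}. For the upper bound, choose $Q$ according to Haar measure, independently of $X$. Then $QX$ has the law of $Y=\sqrt n\,G/\|G\|_2$, and $Y$ is independent of $\|G\|_2$. The median of $\|G\|_2^2$ is at most $n$, so
\[
\tfrac12\,\P(\|Y\|_\infty\le t)\le\P\big(\|Y\|_\infty\le t,\ \|G\|_2\le\sqrt n\big)\le\P(\|G\|_\infty\le t)=p(t)^n .
\]
The minimum over $Q$ is at most the average.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp} and Corollary \ref{cor:count}}
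\begin{proof}[Proof of Theorem \ref{thm:comp}]
We may assume that $\herdisc(A)=1$. The first inequality is Proposition \ref{prop} with $I=[m]$ and $\eta=1/16$.

For the second, we replace signs by Gaussians one at a time. We claim that for all $h\in\R$ and $q\ge0$, with $\lambda=\log(1+q)$,
\begin{equation}\label{eq:onestep}
e^{-q/2}\cosh h\ \le\ e^{C\min(\lambda,\lambda^2)}\,(1+q)^{-1/2}\exp\Big(\frac{h^2}{2(1+q)}\Big).
\end{equation}
If $q\le1/10$, use $e^{-q/2}\le(1+q)^{-1/2}$ and $\log\cosh h\le h^2/2-\min(h^2,h^4)/20$. The claim then follows from $qh^2/2-\min(h^2,h^4)/20\le2q^2$. If $q>1/10$, use
\[
\log\cosh h\le|h|\le\frac{h^2}{2(1+q)}+\frac{1+q}2 .
\]
This gives \eqref{eq:onestep} with the factor $e^{(1+\lambda)/2}$, which suffices because $\lambda\ge\log1.1$.

Let $w=1/R$ and $c_j=\sqrt w\,Ae_j$. For $0\le j\le n$ and $y\in\R^m$, define
\[
F_j(y)=\E\exp\Big(-\frac12\Big\|y+\sum_{l>j}G_lc_l\Big\|_2^2\Big),\qquad P_j=\Big(\Id+\sum_{l>j}c_lc_l^\top\Big)^{-1}.
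\]
Then $F_j(y)$ is a constant multiple of $\exp(-y^\top P_jy/2)$. Hence, for $j\ge1$,
\[
F_j(y+sc_j)=F_j(y)\,e^{-hs-q_js^2/2},\qquad\text{where }h=y^\top P_jc_j,\quad q_j=c_j^\top P_jc_j .
\]
With $\lambda_j=\log(1+q_j)$, inequality \eqref{eq:onestep} says precisely that
\[
\E F_j(y+X_jc_j)\le e^{C\min(\lambda_j,\lambda_j^2)}\,\E F_j(y+G_jc_j)=e^{C\min(\lambda_j,\lambda_j^2)}F_{j-1}(y).
\]
We have $1+q_j=\det P_j/\det P_{j-1}$. By the identity $\det(\Id+BB^\top)=\det(\Id+B^\top B)$, the $q_j$ are therefore the prices for $M=wA^\top A$ and the order $1,\dots,n$. Iterating from $j=n$ down to $j=1$ and applying Lemma \ref{lem:price} gives
\[
\E F_n(y+\sqrt w\,AX)\le e^{Cm\sqrt w}F_0(y)\qquad\text{for all }y .
\]
Let $W$ be an independent standard Gaussian vector in $\R^m$. The last display says that the density of $AX+\sqrt R\,W$ is everywhere at most $e^{Cm/\sqrt R}$ times that of $AG+\sqrt R\,W$. Using Lemma \ref{lem:gauss}(ii) in the last step, we find
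\begin{align*}
\P(AX\in K)\,p(\sqrt R)^m&\le\P(AX+\sqrt R\,W\in K^+)\\
&\le e^{Cm/\sqrt R}\,\P(AG+\sqrt R\,W\in K^+)\le e^{Cm/\sqrt R}\,\P(AG\in K^+).
\end{align*}
Finally, $\psi(\sqrt R)\le C/\sqrt R$ by \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
Let $\delta=(\herdisc(A)/t)^{1/3}$ and $R=\delta^{-2}$. Then $R\ge32$ and $R\herdisc(A)=\delta t$. With $f(s)=\P(\|AG\|_\infty\le s)$, Theorem \ref{thm:comp} gives
\[
e^{-Cm\delta}f((1-\delta)t)\le\P(\|AX\|_\infty\le t)\le e^{Cm\delta}f((1+\delta)t).
\]
The vector $AG$ has a density on a subspace of dimension at most $m$, and this density decreases along rays. Hence $f(\alpha s)\le\alpha^mf(s)$ for $\alpha\ge1$, and the result follows.
\end{proof}

\subsection{Proof of the Transfer Principle}\label{sec:prop}
\begin{proof}[Proof of Proposition \ref{prop}]
We may assume that $\P(A_IG\in K)>0$. Note that $|a_{ij}|\le\herdisc(A)\le1$. Put $w=2/R\le1/16$ and
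\[
M_0=w\sum_{i\in I}a_ia_i^\top,\qquad\Delta=\log\det(\Id+M_0),\qquad\Theta=\sqrt w\,|I|+\Lambda .
\]
We have to prove that $\log\P(X\in\mathcal G)\ge\log\P(A_IG\in K)-C\Theta/\eta^3$.

\textbf{Step 1: The starting point.}
Let $V=\Id-(\Id+M_0)^{-1}$, so that $0\preceq V\preceq\Id$, and let $Z_0\sim N(0,V)$. Consider the symmetric convex set
\[
\Omega=\big\{z\in[-\tfrac12,\tfrac12]^n:\ A_Iz\in K,\ \ |\ip{a_i,z}|\le t_i\text{ for all }i\notin I\big\}.
\]
If $q$ is the price of $j$ for the pair $([n],M_0)$, then $V_{jj}=q/(1+q)\le\min(\log(1+q),1)$. Prices increase as coordinates are removed, so Lemma \ref{lem:price} gives
\begin{equation}\label{eq:V}
\sum_jV_{jj}^2\le8\sqrt w\,|I| .
\end{equation}
By \eqref{eq:psi}, we have
\[
-\log\P\big(|(Z_0)_j|\le\tfrac12\big)\le CV_{jj}^2\qquad\text{and}\qquad-\sum_{i\notin I}\log\P\big(|\ip{a_i,Z_0}|\le t_i\big)\le3\Lambda .
\]
Applying Lemma \ref{lem:gauss}(i) to one slab at a time, and then Lemma \ref{lem:gauss}(ii), we obtain
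\begin{equation}\label{eq:start}
\P(Z_0\in\Omega)\ge e^{-C\Theta}\,\P(A_IG\in K).
\end{equation}
Let $Z$ be $Z_0$ conditioned on $\Omega$. Its law is symmetric, and by Lemma \ref{lem:gauss}(i) each $|\ip{v,Z}|$ is stochastically dominated by $|\ip{v,Z_0}|$. In particular,
\begin{equation}\label{eq:Z}
\E e^{\ip{v,Z}}=\E\cosh\ip{v,Z}\le e^{v^\top Vv/2}\qquad\text{and}\qquad\E Z_j^4\le3V_{jj}^2 .
\end{equation}

\textbf{Step 2: The walk.}
The state of the walk consists of a point $z$, a set $U$ of active coordinates and a weight $w_i$ for each row. We always write
\[
M=\sum_{i=1}^mw_ia_ia_i^\top\qquad\text{and}\qquad S=S(U,M).
\]
Initially $z=Z$ and $U=[n]$, with $w_i=w$ for $i\in I$ and $w_i=0$ otherwise. There are $n$ rounds, each of the following form.
\begin{enumerate}[label=(\alph*)]
\item Let $j$ be the smallest element of $U$ with $|z_j|>1/2$ if there is one, and the smallest element of $U$ otherwise. Record its current value $b_j=z_j$, its price $q_j$ and its direction $d^{(j)}$.
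\item If $|b_j|>1/2$ or $q_j>\eta$, call $j$ \emph{postponed} and put $\xi_j=0$. Otherwise call $j$ \emph{drawn}, choose a random sign $x_j$ with mean $b_j$, and put $\xi_j=x_j-b_j$.
\item Replace $z$ by $z+\xi_jd^{(j)}$ and remove $j$ from $U$.
\item Check each row once for an \emph{alarm}, according to the following rules.
\end{enumerate}
A row $i\in I$ has its first alarm as soon as $|\ip{a_i,z-Z}|>1/w$. A row $i\notin I$ has its first alarm as soon as $|\ip{a_i,z}|>t_i$. Neither condition holds at the start. Put
\[
\rho_i=w^{-1/2}\quad(i\in I),\qquad\rho_i=\sqrt\eta\,\|a_i\|_2\quad(i\notin I).
\]
At the $\ell$th alarm of row $i$, we raise its weight to $w_i=4^{\ell+1}/\rho_i^2$. Its next alarm occurs as soon as $\ip{a_i,z}$ differs by more than $2^{-\ell}\rho_i$ from its value at the $\ell$th alarm.

The point $z$ moves only when all active coordinates lie in $[-\frac12,\frac12]$. In that case $|\xi_j|\le3/2$ and, by Lemma \ref{lem:linalg}(ii), $\|d^{(j)}-e_j\|_2\le\sqrt\eta\le1/4$. Hence $z$ stays in $[-1,1]^n$. A drawn coordinate becomes $x_j$ and never moves again.

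Let $z^*$ be the final point. The \emph{output} $x$ is the lexicographically first sign vector that Lemma \ref{lem:lsv}(i) provides for $z^*$. It agrees with the drawn signs and satisfies $\|A(x-z^*)\|_\infty\le2$.

We will use two facts repeatedly. First, given the past, $\xi_j$ has mean zero and takes values in an interval of length $2$. So $z$ is a martingale, and $\xi_j$ has conditional variance at most $1$. Second, the weights never decrease. By Lemma \ref{lem:linalg}, the following therefore holds for every vector $v$:
\begin{equation}\label{eq:clock}
\begin{gathered}
\text{$v^\top Sv$ never increases, and it decreases by}\\
\text{at least $\ip{v,d^{(j)}}^2/(1+\eta)$ when $j$ is drawn.}
\end{gathered}
\end{equation}

\textbf{Step 3: The output always lies in $\mathcal G$.}
If $j$ is drawn, then $w_i\ip{a_i,d^{(j)}}^2\le q_j\le\eta$ by Lemma \ref{lem:linalg}(ii). So when $w_i>0$, one round changes $\ip{a_i,z}$ by at most $w_i^{-1/2}$. Between the $\ell$th alarm and the next one, or the end of the walk, $\ip{a_i,z}$ thus changes by at most $2^{1-\ell}\rho_i$. Its total change after the first alarm is at most $2\rho_i$.

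For $i\in I$, the round that causes the first alarm contributes at most $\rho_i$. Hence
\[
|\ip{a_i,x-Z}|\le\frac1w+\frac3{\sqrt w}+2\le\frac2w=R,
\]
while $A_IZ\in K$. For $i\notin I$, that round contributes at most
\[
\tfrac32\big(|a_{ij}|+\|a_i\|_2\,\|d^{(j)}-e_j\|_2\big)\le\tfrac32(1+\rho_i).
\]
Hence $|\ip{a_i,x}|\le t_i+\frac32(1+\rho_i)+2\rho_i+2\le t_i+4\rho_i+4$. Both bounds also hold for rows without an alarm, so $x\in\mathcal G$.

\textbf{Step 4: Alarms are rare.}
Suppose that row $i$ has weight $w_i>0$ at some stopping time. By \eqref{eq:clock} and Lemma \ref{lem:linalg}(i), the conditional variances of all later increments of $\ip{a_i,z}$ sum to at most $2/w_i$. By the maximal inequality for square-integrable martingales, every alarm is followed by another alarm of the same row with conditional probability at most $1/2$. In the same way, a row $i\in I$ has a first alarm with probability at most $2w$, and
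\begin{equation}\label{eq:u}
\E u_i^2\le2/w,\qquad\text{where }u_i=\ip{a_i,z^*-Z}\quad(i\in I).
\end{equation}
Now let $i\notin I$ and $\theta\in\R$. By Hoeffding's lemma and \eqref{eq:clock}, the process
\[
\exp\Big(\theta\ip{a_i,z}+\frac{1+\eta}2\,\theta^2\,a_i^\top Sa_i\Big)
\]
is a supermartingale. Initially $S=\Id-V$, so by \eqref{eq:Z} its initial expectation is at most $\exp((1+\eta)\theta^2\|a_i\|_2^2/2)$. Apply the maximal inequality for nonnegative supermartingales with $\theta=\pm t_i/((1+\eta)\|a_i\|_2^2)$. It shows that the probability of a first alarm is at most twice the $i$th term of $\Lambda$. The total number $N$ of alarms therefore satisfies
\begin{equation}\label{eq:N}
\E N\le4w|I|+4\Lambda\le4\Theta .
\end{equation}

\textbf{Step 5: Prices and biases.}
Put $\lambda_j=\log(1+q_j)$. The quantity $\log\det(\Id+M)_U$ starts at $\Delta$, ends at $0$, and drops by $\lambda_j$ when $j$ is removed. Raising one weight from $w_i$ to $w_i'$ increases it by
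\[
\log\big(1+(w_i'-w_i)\,a_i^\top Sa_i\big)\le\log(1+16/\eta)\le1/\eta .
\]
Here we used $a_i^\top Sa_i\le\|a_i\|_2^2$ for the first alarm of a row outside $I$. For every other alarm we used $a_i^\top Sa_i\le1/w_i$ and $w_i'\le16w_i$. Consequently
\begin{equation}\label{eq:lambda}
\sum_j\lambda_j\le\Delta+N/\eta .
\end{equation}
Define $\lambda_j^0$ like $\lambda_j$, with the same sets $U$ but with $M_0$ in place of $M$. Then $0\le\lambda_j^0\le\lambda_j$, and Lemma \ref{lem:price} applies to the $\lambda_j^0$ on every run of the walk. In particular, $\sum_j(\lambda_j-\lambda_j^0)\le N/\eta$. Since $\min(\lambda_j,1)^2\le2\min(\lambda_j^0,1)^2+2(\lambda_j-\lambda_j^0)$, the sum $\Gamma=\sum_j\min(\lambda_j,1)^2$ satisfies
\begin{equation}\label{eq:Gamma}
\E\Gamma\le16\sqrt w\,|I|+2\,\E N/\eta\le C\Theta/\eta .
\end{equation}

Next fix a coordinate $l$, and write $j\prec l$ if $j$ is drawn before the round in which $l$ is removed. The coordinate removed in a round is determined by the past, so
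\[
b_l-Z_l=\sum_{j\prec l}\xi_jd_l^{(j)}
\]
is a sum of martingale differences. Initially $S_{ll}=1-V_{ll}$, and at the start of the round that removes $l$ we have $S_{ll}=1/(1+q_l)$. By \eqref{eq:clock} with $v=e_l$,
\[
\sum_{j\prec l}\big(\xi_jd_l^{(j)}\big)^2\le\frac94(1+\eta)\frac{q_l}{1+q_l}\le3\min(\lambda_l,1).
\]
Burkholder's inequality \cite{burkholder} states that $\E(\sum_kY_k)^4\le C\,\E(\sum_kY_k^2)^2$ for martingale differences $Y_k$. Together with \eqref{eq:V}, \eqref{eq:Z} and \eqref{eq:Gamma}, it yields
\begin{equation}\label{eq:b4}
\E\sum_lb_l^4\le C\,\E\Gamma+C\sum_lV_{ll}^2\le C\Theta/\eta .
\end{equation}
A postponed coordinate has $|b_j|>1/2$ or $\lambda_j>\eta/2$. The number $D$ of postponed coordinates thus satisfies
\begin{equation}\label{eq:D}
\E D\le16\,\E\sum_jb_j^4+4\,\E\Gamma/\eta^2\le C\Theta/\eta^3 .
\end{equation}

The second moments are the main term, and here we must keep the exact constant. By orthogonality of martingale differences, $M_0\preceq M$ and Lemma \ref{lem:linalg}(ii),
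\begin{align*}
\E\Big[\sum_lb_l^2-\|Z\|_2^2+w\sum_{i\in I}u_i^2\Big]
&=\E\sum_{j\text{ drawn}}\xi_j^2\Big(\|d^{(j)}-e_j\|_2^2+(d^{(j)})^\top M_0\,d^{(j)}\Big)\\
&\le\E\sum_{j\text{ drawn}}q_j .
\end{align*}
A drawn coordinate has $\lambda_j\le1$, so $q_j\le\lambda_j+\lambda_j^2$. By \eqref{eq:N}, \eqref{eq:lambda} and \eqref{eq:Gamma},
\begin{equation}\label{eq:energy}
\E\Big[\sum_lb_l^2-\|Z\|_2^2+w\sum_{i\in I}u_i^2\Big]\le\Delta+C\Theta/\eta .
\end{equation}

\textbf{Step 6: Counting.}
For $z,y\in\R^n$, let $L(z,y)$ be the density of $N(z,\Id-V)$ at $y$, divided by the standard Gaussian density at $y$. Explicitly,
\[
\log L(z,y)=\frac\Delta2+\ip{y,z}-\frac12\|z\|_2^2-\frac w2\sum_{i\in I}\ip{a_i,y-z}^2 .
\]
The convolution of $N(0,V)$ and $N(0,\Id-V)$ is the standard Gaussian measure. Hence $\E L(Z_0,y)=1$ for \emph{every} $y\in\R^n$, and in particular for every sign vector.

Let $\pi(y\mid Z)$ be the probability that the walk started at $Z$ has output $y$. By Step 3, it vanishes for $y\notin\mathcal G$. Therefore
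\[
\P(X\in\mathcal G)=2^{-n}\sum_{y\in\mathcal G}\E L(Z_0,y)\ge\P(Z_0\in\Omega)\ \E\,\frac{L(Z,x)}{2^n\,\pi(x\mid Z)},
\]
where the last expectation is over the starting point and the walk. By Jensen's inequality and \eqref{eq:start}, it remains to show that
\begin{equation}\label{eq:goal}
\E\log L(Z,x)-\E\log\big(2^n\pi(x\mid Z)\big)\ge-C\Theta/\eta^3 .
\end{equation}

Two different runs from the same starting point first differ by drawing opposite signs for the same coordinate, so they have different outputs. It follows that
\[
2^n\pi(x\mid Z)=2^D\prod_{j\text{ drawn}}(1+b_jx_j).
\]
For a drawn coordinate, the expectation of $\log(1+b_jx_j)$ given the past is
\[
\sum_{k\ge1}\frac{b_j^{2k}}{2k(2k-1)}\le\frac{b_j^2}2+b_j^4 .
\]
Thus
\begin{equation}\label{eq:cost}
\E\log\big(2^n\pi(x\mid Z)\big)\le\frac12\,\E\sum_jb_j^2+\E\sum_jb_j^4+\E D .
\end{equation}

We turn to $L$. Since $z$ is a martingale, $\E\ip{z^*,Z}=\E\|Z\|_2^2$. The vectors $x$ and $z^*$ differ only in postponed coordinates, by at most $2$ in each, and $|Z_j|\le1/2$. Hence $\E\ip{x,Z}\ge\E\|Z\|_2^2-\E D$. For $i\in I$, \eqref{eq:u} gives
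\[
\E\ip{a_i,x-Z}^2\le\E(|u_i|+2)^2\le\E u_i^2+C/\sqrt w .
\]
Substituting into the formula for $\log L$, we obtain
\begin{equation}\label{eq:gain}
\E\log L(Z,x)\ge\frac\Delta2+\frac12\,\E\|Z\|_2^2-\frac w2\,\E\sum_{i\in I}u_i^2-\E D-C\sqrt w\,|I| .
\end{equation}
Subtract \eqref{eq:cost} from \eqref{eq:gain} and apply \eqref{eq:energy}. The term $\Delta/2$ cancels, and the left-hand side of \eqref{eq:goal} is at least
\[
-C\Theta/\eta-\E\sum_jb_j^4-2\,\E D .
\]
By \eqref{eq:b4} and \eqref{eq:D}, this is at least $-C\Theta/\eta^3$, as required.
\end{proof}

\end{document}
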